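\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\out}{\mathrm{out}}
\newcommand{\ti}{^{(i)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sqcos}{Sq$\to$Cos}
\newcommand{\sqsq}{Sq$\to$Sq}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title{Fast Matrix Multiplication Beats Random Phases: The Width of ReLU MLPs
with Binary Input Weights on Group Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

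\begin{document}
\maketitle

\begin{abstract}
ReLU MLPs on modular addition have been modeled as a vote among neurons with
binary input weights and independent random phases. We determine how far this
design can be improved. On addition, no network with binary input weights
exceeds its signal-to-noise ratio (SNR) per $\sqrt{\text{width}}$ by more than
a constant factor. On finite simple groups of Lie type, such as
$\mathrm{PSL}_2(p)$, the design is polynomially suboptimal. If $D$ is the least
dimension of a nontrivial representation, independent phases need width
$\Theta(D\log|G|)$. With binary input weights and real output weights, the
least width that gives perfect accuracy and $\SNR\ge1$ is $D^{\tau+o(1)}$.
Here $\tau$ is a universal constant with
$\boldsymbol{2/3\le\tau\le\omega/3<0.791}$, and $\omega$ is the exponent of
matrix multiplication. Without the SNR condition, perfect accuracy still needs
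width $\Omega(D^{1/4})$.
\end{abstract}

\section{Introduction}

Networks that grok modular addition \citep{power2022} develop periodic weights
whose phases satisfy $\phi_\out=\phi_a+\phi_b$ \citep{nanda2023,gromov2023}.
\citet{swaroop2026} observed that the input weights of a ReLU MLP trained with
AdamW are close to binary square waves. That work builds idealized models from
square waves with independent random phases, proves that they become correct at
infinite width, and compares them by the SNR of one neuron. It leaves other
tasks to future work. The mechanism is a vote: every neuron leans slightly
toward the correct class, and the errors average out. Voting also underlies the
analyses of \citet{he2026a} and \citet{wang2026}.

For a general finite group, representations take the place of sinusoids
\citep{chughtai2023,wu2025,he2026b}. The quadratic networks of
\citet{morwani2024} and \citet{marchetti2026} spend order $d^3$ neurons on a
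representation of dimension $d$. \citet{shutman2025} relate width to tensor
rank, and observe that Strassen-type algorithms lower this cost. These
constructions compute entire products of $d\times d$ matrices. A classifier
only has to put the correct logit on top, so they do not tell us how many
neurons are necessary, or whether voting is the best use of them.

\textbf{Contribution.} We study these two questions for networks with binary
input weights. We extend the square-wave construction to non-abelian groups,
and show that on simple groups of Lie type its width $O(D\log|G|)$ is optimal
among networks with independent phases. We then construct a perfectly accurate
network of width $D^{\omega/3+o(1)}$. It has far fewer neurons than any
nontrivial representation has dimensions. Among networks with $\SNR\ge1$, we
prove that the optimal exponent equals a constant $\tau\in[2/3,\omega/3]$ that
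does not depend on the group. In particular, our construction has the optimal
exponent if $\omega=2$. For the rank of the weight matrices, the optimal
exponent is $2/3$ whatever the value of $\omega$. To our knowledge, neither a
width sublinear in $D$ nor a polynomial width lower bound was known for this
classification problem.

\section{Method}
\label{sec:method}

Let $G$ be a group of order $n\ge2$, and let $D$ be the least dimension of a
nontrivial complex irreducible representation of $G$. The task is to predict
$ab$ from one-hot encodings of $a,b\in G$. An MLP of width $N$ has logits
\[
 L(a,b,c)=\beta_\out[c]+\sum_{i=1}^N
 \psi\big(W_a\ti[a]+W_b\ti[b]+\beta\ti\big)\,W_\out\ti[c].
\]
We call it \emph{two-level} if each of the vectors $W_a\ti$ and $W_b\ti$ takes
at most two values. The two values may vary from vector to vector, and the
activation $\psi$, the biases and the output weights are arbitrary. We call it
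\emph{binary} if moreover all input weights are $\pm1$, $\psi=\relu$, and the
biases vanish. Our constructions are binary, and our lower bounds cover all
two-level networks. A network is \emph{exact} if $L(a,b,ab)>L(a,b,c)$ for all
$a,b$ and all $c\ne ab$.

Averages over $G$ are uniform. For the centered logits $L^\circ=L-\E_cL$, put
\[
 \mu=\E_{a,b}\,L^\circ(a,b,ab),\qquad
 \sigma^2=\E_{a,b,c}\,L^\circ(a,b,c)^2,\qquad \SNR=\mu/\sigma,
\]
with $\SNR=0$ if $\sigma=0$. This is a whole-network analogue of the ratio in
\citet{swaroop2026}. The condition $\SNR\ge1$ asks that the correct logit lie,
on average, one standard deviation above the mean logit. It does not restrict
the size of the weights.

A random network has \emph{independent phases} if its distribution is unchanged
by the substitution
\begin{equation}
 W_a\ti[a]\mapsto W_a\ti[ag_i^{-1}],\qquad W_b\ti[b]\mapsto W_b\ti[g_ib],
 \label{eq:rephase}
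\end{equation}
where $g_1,\dots,g_N$ are fresh independent uniform elements of $G$ and all
other parameters stay fixed. For waves on $\mathbb Z_p$, this shifts $\phi_a$
and $\phi_b$ in opposite directions and preserves their sum. The \sqcos{} and
\sqsq{} models of \citet{swaroop2026}, which have square input waves and cosine
or square output waves, therefore have independent phases.

A unitary representation $\rho$ with dimension $d$ and character $\chi$ has
\emph{gap} $\gamma\in(0,1]$ if $\re\chi(g)\le(1-\gamma)d$ for all $g\ne1$.

Finally we define $\tau$. Let $T=\sum_{i=1}^R A_i\otimes B_i\otimes C_i$ be a
nonzero three-way tensor whose factors are complex $m\times m$ matrices. Its
rank is the least possible $R$, and $\|T\|$ is the Euclidean norm of its $m^6$
entries. Set
\[
 \cyc(T)=\sum_i\tr(A_iB_iC_i),\qquad
 \Gamma(T)=\frac{|\cyc(T)|^2}{\|T\|^2},\qquad
 \tau=\inf_{m,\;T:\,\Gamma(T)>1}\frac{\log\rank T}{\log\Gamma(T)}.
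\]
The \emph{gain} $\Gamma(T)$ measures the correlation of $T$ with matrix
multiplication. Up to rescaling output coordinates, it is the square of the
\emph{efficacy} that \citet{alman2023} introduced for the light bulb problem.
Lemma~\ref{lma:gain} shows that $2/3\le\tau\le\omega/3$, and it is known that
$\omega<2.372$ \citep{alman2025}.

\section{Results}
\label{sec:results}

All proofs are in Appendix~\ref{apx:proofs}. Logarithms are natural, and $C$
denotes an absolute constant. We begin with what voting can achieve.

\begin{theorem}[Independent phases]
\label{thm:vote}
A random two-level network with independent phases has expected accuracy at
most $(N/D+\log2)/\log n$. If $G$ has a representation of dimension $d$ and gap
$\gamma$, then for every $N\ge Cd\gamma^{-2}\log n$ there is a random binary
network of width $N$ with independent phases that is exact with probability at
least $1-1/n$.
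\end{theorem}

Neurons that are chosen jointly can do better.

\begin{theorem}[Construction]
\label{thm:upper}
Suppose that $G$ has an irreducible representation of dimension $d\ge2$ and gap
$\gamma$. For every $\varepsilon>0$ there is an exact binary network with
$\SNR\ge1$ and
\[
 N\le C_\varepsilon\,d^{\,\tau+\varepsilon}\,\gamma^{-2}\log^8(n/\gamma),
\]
where $C_\varepsilon$ depends only on $\varepsilon$. There is also a possibly
wider exact binary network with $\SNR\ge1$ whose weight matrices
$W_a,W_b,W_\out$ all have rank at most $Cd^{2/3}\gamma^{-2}\log^7(n/\gamma)$.
\end{theorem}

The next bound matches both exponents.

\begin{theorem}[Lower bound]
\label{thm:lower}
Consider a two-level network of width $N$ on any finite group, and let
$r_a,r_b,r_\out$ be the ranks of its weight matrices. Then
\[
 D\cdot\SNR^2\le N^{1/\tau}\le N^{3/2}
 \qquad\text{and}\qquad
 D\cdot\SNR^2\le\sqrt{r_a\,r_b\,r_\out}.
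\]
If $G$ is abelian, then $\SNR\le\sqrt N$.
\end{theorem}

Theorem~\ref{thm:lower} does not assume exactness. For example, Jensen's
inequality shows that the cross-entropy over all pairs is at least
$\log n-\mu$, and hence at least $\log n-\sigma N^{3/4}/\sqrt D$.

The abelian case limits what can be gained on modular addition.
\citet{swaroop2026} computes that a \sqcos{} neuron contributes mean $2/\pi^2$
to the correct logit and second moment $1/2$ to every logit. When the noise of
$N$ such neurons adds without correlation, the SNR is about $0.287\sqrt N$. No
choice of two-level input weights, activation, biases and output weights
exceeds this value by a factor of $3.5$.

For simple groups of Lie type, a representation of dimension $D$ has constant
gap, and $\log n=D^{o(1)}$. The three theorems then combine as follows.

\begin{corollary}
\label{cor:lie}
Let $G$ range over the finite simple groups of Lie type, with $n\to\infty$.
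\begin{enumerate}
\item The least width at which a two-level network with independent phases can
have expected accuracy at least $1/2$ is $\Theta(D\log n)$.
\item The least width of an exact two-level network with $\SNR\ge1$ is
$D^{\tau+o(1)}$.
\item Among exact two-level networks with $\SNR\ge1$, the least value of
$\max(r_a,r_b,r_\out)$ is $D^{2/3+o(1)}$.
\end{enumerate}
The same statements hold for binary networks.
\end{corollary}

The basic example is $\mathrm{PSL}_2(p)$ for a prime $p\ge5$. The task is to
multiply $2\times2$ matrices of determinant one modulo $p$, up to sign, and
$D=(p\pm1)/2$. Table~\ref{tab:summary} lists the resulting bounds.

\begin{table}[h]
\centering
\caption{Two-level networks on $\mathrm{PSL}_2(p)$. The last row uses
Theorem~\ref{thm:free} below.}
\label{tab:summary}
\begin{tabular}{llcc}
\toprule
Networks & Resource & Necessary & Sufficient\\
\midrule
Independent phases, accuracy $\ge1/2$ & width & $\Omega(p\log p)$ & $O(p\log p)$\\
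Exact, $\SNR\ge1$ & width & $\Omega(p^{\tau})$ & $p^{\tau+o(1)}$\\
Exact, $\SNR\ge1$ & rank & $\Omega(p^{2/3})$ & $p^{2/3+o(1)}$\\
Exact & width & $\Omega(p^{1/4})$ & $p^{\tau+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Idealized Models}
\label{sec:ideal}

\subsection{Voting}
\label{sec:voting}

View $\rho(g)$ as a real orthogonal matrix $O(g)$ of size $2d$. For each
neuron, draw independent uniform unit vectors $\xi,\eta,\zeta\in\R^{2d}$ and set
\begin{equation}
 W_a[a]=\sign\big(\xi^\top O(a)\eta\big),\quad
 W_b[b]=\sign\big(\eta^\top O(b)\zeta\big),\quad
 W_\out[c]=\sqrt{2d}\;\xi^\top O(c)\zeta.
 \label{eq:vote}
\end{equation}
For a character of $\mathbb Z_p$, the three vectors are points on a circle and
\eqref{eq:vote} is a scaled \sqcos{} neuron. The phase-sum relation expresses
the fact that the middle vector $\eta$ is absent from the output weights.
Neurons of this form, without the signs, were found in trained networks by
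\citet{wu2025}.

Each neuron probes the product $O(a)O(b)$ along a single middle direction. Its
signal is therefore only of order $d^{-1/2}$, and order $d$ votes are needed
before the signal reaches the level of the noise.

\subsection{Sharing Products}

Now draw $k$ vectors of each type, drop the signs, and let all $k^3$ triples
vote:
\[
 \sum_{j,l,m\le k}\big(\xi_j^\top O(a)\eta_l\big)
 \big(\eta_l^\top O(b)\zeta_m\big)\big(\xi_j^\top O(c)\zeta_m\big).
\]
For $k^3$ of order $d$, these dependent votes have the same SNR as independent
ones, up to a constant. Their sum, however, is a linear function of one product
of $k\times k$ matrices. The first matrix depends only on $a$ and the second
only on $b$. Fast matrix multiplication counts all $k^3$ votes with
$k^{\omega+o(1)}$ products $u(a)v(b)$. Expanding $u$ and $v$ in base two turns
each product into a small number of binary neurons, because
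\begin{equation}
 xy=\tfrac12\relu\big((2x-1)+(2y-1)\big)\qquad\text{for }x,y\in\{0,1\}.
 \label{eq:and}
\end{equation}
Taking $k\approx d^{1/3}$ gives the exponent $\omega/3$. The idea of collecting
weak correlations by fast matrix multiplication comes from algorithms for the
light bulb problem \citep{valiant2015,karppa2018}.

\subsection{Theoretical Analysis}

Exact matrix multiplication is more than the argument needs. A variance
calculation (Lemma~\ref{lma:sketch}) shows that any low-rank tensor with gain of
order $d$ will do, and this gives the exponent $\tau$. In the other direction,
the Fourier transform on $G$ turns a two-level network of width $N$ into a
tensor of rank at most $N$ and gain at least $D\cdot\SNR^2$. Narrow networks
and low-rank tensors of high gain can thus be converted into each other.

\section{Ablations}
\label{sec:ablations}

We now vary the assumptions one at a time.

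\subsection{Removing the SNR Condition}

An exact network might use logits of very different sizes on different inputs,
and so have a tiny SNR. Polynomial width remains necessary.

\begin{theorem}
\label{thm:free}
Every exact two-level network on a finite group has $N+1\ge\frac12D^{1/4}$.
\end{theorem}

The proof uses the normalization that \citet{forster2002} introduced for sign
rank. It then shows that two classes have nearly equal first and second feature
moments, which prevents a hyperplane from separating them.

\subsection{Activation Function and Number of Levels}

The proof of Theorem~\ref{thm:lower} uses the two-level assumption only once: a
hidden activation, centered in both $a$ and $b$, is a multiple of the product
of its two centered weight vectors. This also holds for $\psi(t)=t^2$ with
\emph{arbitrary real weights}. Conversely, two quadratic neurons compute
$uv=\frac14\big((u+v)^2-(u-v)^2\big)$. Parts 2 and 3 of
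Corollary~\ref{cor:lie} therefore hold for quadratic networks as well.

If instead each $W_a\ti$ takes at most $K$ values, the doubly centered
activation is a matrix of rank at most $K-1$, for any $\psi$ and any $W_b\ti$.
The same proof gives $D\cdot\SNR^2\le\big((K-1)N\big)^{1/\tau}$.

\section{Discussion}

The single-neuron SNR of \citet{swaroop2026} is a sound guide on modular
addition, where $\SNR^2$ cannot grow faster than linearly in the width. On
simple groups of Lie type it predicts the wrong exponent. One neuron has
$\SNR^2\le1/D$, yet $D^{\tau+o(1)}$ neurons together reach $\SNR^2\ge1$.

This advantage requires cancellation. Let $\sigma_i$ be the root mean square of
the centered contribution of neuron $i$. Theorem~\ref{thm:lower}, applied to
each neuron, gives $\mu\le\sum_i\sigma_i/\sqrt D$. If $\SNR\ge1$, the
Cauchy--Schwarz inequality then yields
\[
 \sum_i\sigma_i^2\ge\frac DN\,\sigma^2 .
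\]
When $N$ is much smaller than $D$, almost all the energy of the individual
neurons cancels in their sum. An analysis that reads neurons one at a time does
not see this cancellation.

\textbf{Limitations.} We identify the optimal exponent with $\tau$, but we do
not determine its value within $[2/3,\omega/3]$. Without the SNR condition, a
gap remains between the exponents $1/4$ and $\tau$. The lower bounds do not
cover ReLU networks with unrestricted real input weights. The construction is
asymptotic, with large logarithmic factors. We ran no experiments and do not
claim that training finds it.

\section{Conclusion}

Square waves with random phases extend to finite simple groups of Lie type at
width $\Theta(D\log|G|)$, and no two-level network with independent phases does
better. Coordinated binary neurons need only $D^{\tau+o(1)}$, where
$2/3\le\tau\le\omega/3$, and this is optimal among two-level networks with
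$\SNR\ge1$. How far voting can be improved on these groups is decided by how
well a low-rank tensor can correlate with matrix multiplication.

\appendix

\section{Theoretical Proofs}
\label{apx:proofs}

\subsection{Framework and Definitions}

\textbf{Setup.} Norms of vectors, matrices and tensors are Euclidean
(Frobenius). Norms of functions on $G$ or $G^3$ are $L^2$ norms for the uniform
probability measure. For an irreducible unitary representation $\rho$ of
dimension $d_\rho$, put $\hat f(\rho)=\E_gf(g)\rho(g)$. Parseval's identity is
$\|f\|^2=\sum_\rho d_\rho\|\hat f(\rho)\|^2$. For real functions $x,y,z$,
Fourier inversion gives
\begin{equation}
 \E_{a,b}\,x(a)y(b)z(ab)
 =\sum_\rho d_\rho\tr\big(\hat x(\rho)\hat y(\rho)\hat z(\rho)^*\big).
 \label{eq:fourier}
\end{equation}

\textbf{Mixing bound.} Write $\E_{ab=c}$ for the average over the $n$ pairs
with product $c$. We use the inequality of \citet{gowers2008} and
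\citet{babai2008},
\begin{equation}
 \E_c\big(\E_{ab=c}\,x(a)y(b)-\E x\,\E y\big)^2\le\frac{\Var(x)\Var(y)}{D}.
 \label{eq:mixing}
\end{equation}
It holds because the left side equals
$\sum_{\rho\ne1}d_\rho\|\hat x(\rho)\hat y(\rho)\|^2$, and
$\|\hat y(\rho)\|^2\le\Var(y)/D$ for every $\rho\ne1$.

\textbf{Gain.} The next lemma is a subspace version of the Loomis--Whitney
inequality. The version for sets of matrix entries is standard in communication
bounds for matrix multiplication \citep{irony2004}.

\begin{lemma}
\label{lma:gain}
If the three families of factors of $T$ span spaces of dimensions
$r_1,r_2,r_3$, then $\Gamma(T)\le\sqrt{r_1r_2r_3}$. Moreover,
$2/3\le\tau\le\omega/3$, and every $T\neq0$ satisfies
$\Gamma(T)\le(\rank T)^{1/\tau}$.
\end{lemma}

\begin{proof}
Expand $T$ in orthonormal bases $(X_j),(Y_k),(Z_l)$ of the three spaces. By the
Cauchy--Schwarz inequality,
\[
 \Gamma(T)\le\sum_{j,k,l}|\tr(X_jY_kZ_l)|^2
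 =\tr(\mathcal X\mathcal Y\mathcal Z)
 \le\|\mathcal X\|\,\|\mathcal Y\|\,\|\mathcal Z\|.
\]
Here $\mathcal X=\sum_jX_j\otimes\overline{X_j}$ is a sum of Kronecker
products, and $\mathcal Y,\mathcal Z$ are defined in the same way. The summands
of $\mathcal X$ are orthonormal, so $\|\mathcal X\|^2=r_1$, and likewise for
the other two. This proves the first claim. It implies
$\Gamma(T)\le(\rank T)^{3/2}$, so $\tau\ge2/3$.

With matrix units $E_{jl}$, the matrix multiplication tensor is
$M_k=\sum_{j,l,m\le k}E_{jl}\otimes E_{lm}\otimes E_{mj}$. It has
$\cyc(M_k)=\|M_k\|^2=k^3$, so $\Gamma(M_k)=k^3$. Since
$\omega=\inf_{k\ge2}\log_k\rank M_k$, we get $\tau\le\omega/3$. The last claim
is trivial if $\Gamma(T)\le1$, and otherwise follows from the definition of
$\tau$.
\end{proof}

\subsection{Independent Phases (Theorem~\ref{thm:vote})}

\textbf{Lower bound.} Fix a two-level network. It suffices to bound its
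expected accuracy after the substitution \eqref{eq:rephase}. Let $a,b$ be
independent and uniform, let $c=ab$, and put
$Y_i=\big(W_a\ti[ag_i^{-1}],\,W_b\ti[g_ib]\big)$. The logits are a fixed
function of $Y_1,\dots,Y_N$. Given $c$, the pairs $(ag_i^{-1},g_ib)$ are
independent, and each is uniform among the pairs with product $c$. Mutual
information therefore satisfies $I(c;Y_1,\dots,Y_N)\le\sum_iI(c;Y_i)$.

Let the values of $W_a\ti$ occur with frequencies $p_s>0$, and those of
$W_b\ti$ with frequencies $q_t>0$. We bound relative entropy by the $\chi^2$
divergence, and apply \eqref{eq:mixing} to the indicators of the level sets:
\[
 I(c;Y_i)\le\sum_{s,t}
 \frac{\E_c\big(\Pr[Y_i=(s,t)\mid c]-p_sq_t\big)^2}{p_sq_t}
 \le\frac1D\sum_{s,t}(1-p_s)(1-q_t)\le\frac1D.
\]
The last step uses that $s$ and $t$ each take at most two values. By Fano's
inequality, the prediction equals $c$ with probability at most
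$(N/D+\log2)/\log n$.

\textbf{Expected value.} Now consider the neuron \eqref{eq:vote}. The
substitution \eqref{eq:rephase} replaces $\eta$ by $O(g_i)^\top\eta$, so a
network of independent such neurons has independent phases. The activation $h$
equals $2$ if $\eta$ has positive inner product with both $O(a)^\top\xi$ and
$O(b)\zeta$, and it is almost surely $0$ otherwise. With $\zeta'=O(ab)\zeta$,
the inner product of these two unit vectors is $t=\xi^\top\zeta'$. Hence
\[
 \E[h\mid\xi,\zeta]=\tfrac12+\tfrac1\pi\arcsin t.
\]
The matrix $\E[\arcsin(t)\,\zeta'\xi^\top]$ commutes with every orthogonal
matrix, so it equals $\lambda I$. Taking traces gives
$2d\lambda=\E[t\arcsin t]\ge\E t^2=1/(2d)$. Since $\E W_\out[c]=0$ and
$\tr O(g)=2\re\chi(g)$,
\[
 \E\big[h\,W_\out[c]\big]=\kappa\,\frac{\re\chi\big(c(ab)^{-1}\big)}{d},
 \qquad \kappa=\frac{\sqrt{2d}}{\pi}\,2d\lambda\ge\frac1{\pi\sqrt{2d}}.
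\]

\textbf{Correctness.} For $c\ne ab$, the variable $h\,(W_\out[ab]-W_\out[c])$
has mean at least $\gamma\kappa$. Its subgaussian norm is bounded by an
absolute constant, because $0\le h\le2$ and each output weight is distributed
as a coordinate of a uniform point on the sphere of radius $\sqrt{2d}$ in
$\R^{2d}$. By Hoeffding's inequality, a sum of $N$ independent copies is
nonpositive with probability at most $\exp(-c_0N\gamma^2/d)$, for an absolute
$c_0>0$. A union bound over fewer than $n^3$ triples completes the proof.\qed

\subsection{Sharing Products (Theorem~\ref{thm:upper})}

Let $T=\sum_{i=1}^RA_i\otimes B_i\otimes C_i$ have $m\times m$ factors and
$\cyc(T)=1$. Let $\xi_j,\eta_j,\zeta_j$, for $1\le j\le m$, be independent
standard complex Gaussian vectors in $\mathbb C^d$. For unitary $d\times d$
matrices $U,V,W$, define
\begin{equation}
 Z=\frac1d\sum_{i=1}^R
 \Big(\sum_{j,k}(A_i)_{jk}\,\xi_j^*U\eta_k\Big)
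 \Big(\sum_{k',l}(B_i)_{k'l}\,\eta_{k'}^*V\zeta_l\Big)
 \Big(\sum_{l',j'}(C_i)_{l'j'}\,\zeta_{l'}^*W\xi_{j'}\Big).
 \label{eq:sketch}
\end{equation}

\begin{lemma}
\label{lma:sketch}
We have $\E Z=\tr(UVW)/d$ and $\E|Z-\E Z|^2\le(d+3R+3R^2/d)/\Gamma(T)$.
\end{lemma}

\begin{proof}
\textbf{Expected value.} The variable $dZ$ is trilinear in the three
independent arrays $(\eta_k\eta_{k'}^*)$, $(\zeta_l\zeta_{l'}^*)$ and
$(\xi_{j'}\xi_j^*)$. Their means are $\delta_{kk'}I$, $\delta_{ll'}I$ and
$\delta_{j'j}I$. Substituting all three means gives $\cyc(T)\tr(UVW)$.

\textbf{Variance.} For independent standard complex Gaussians $g_s$, the
variables $g_s\overline{g_t}-\delta_{st}$, indexed by ordered pairs $(s,t)$,
are orthonormal and have mean zero. Splitting each array into its mean and its
centered part therefore splits $dZ$ into eight orthogonal terms. One of them is
the mean. The second moment of each other term is the squared norm of its
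coefficient tensor:
\[
\begin{array}{ccl}
 \text{arrays replaced by their means}&\text{terms}&\text{second moment}\\[2pt]
 0&1&\|T\|^2\,\|U\otimes V\otimes W\|^2=d^3\|T\|^2\\[2pt]
 1&3&\|T'\|^2\,\|UV\otimes W\|^2=d^2\|T'\|^2\\[2pt]
 2&3&\|T''\|^2\,\|UVW\|^2=d\,\|T''\|^2
\end{array}
\]
Here $T'=\sum_iA_iB_i\otimes C_i$ and $T''=\sum_iA_iB_iC_i$. The three terms in
each of the last two rows differ by cyclic shifts of the factors.

For any matrices $X_i,Y_i$ of size $m\times m$,
\begin{equation}
 \Big\|\sum_{i=1}^RX_iY_i\Big\|^2\le R\,\Big\|\sum_{i=1}^RX_i\otimes Y_i\Big\|^2.
 \label{eq:contract}
\end{equation}
To see this, take a singular value decomposition
$\sum_{i\le R}s_i\,X_i'\otimes Y_i'$ of the two-way tensor on the right. Matrix
multiplication is bilinear and $\|X_i'Y_i'\|\le1$, so the left side is at most
$(\sum_is_i)^2\le R\sum_is_i^2$.

Applying \eqref{eq:contract} separately to each coordinate of the third factor
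gives $\|T'\|^2\le R\|T\|^2$. A second application gives
$\|T''\|^2\le R\|T'\|^2$. The same holds for the cyclic shifts. The variance of
$dZ$ is thus at most $(d^3+3Rd^2+3R^2d)\|T\|^2$, and $\|T\|^2=1/\Gamma(T)$.
\end{proof}

\textbf{Choice of tensor.} Since $\tau<1$, we may assume that
$\tau+\varepsilon\le1$. Fix a tensor $T_0$ with $\cyc(T_0)=1$ and gain $K>1$,
together with a decomposition of length $R_0\le K^{\tau+\varepsilon}$. Take
Kronecker products factor by factor. Under this operation, $\cyc$, the norm,
and the length of a decomposition are all multiplicative. Let $T$ be the first
power of $T_0$ with gain at least $d$. Then
\begin{equation}
 d\le\Gamma(T)\le Kd,\qquad R\le\Gamma(T),\qquad
 \|A_i\|,\|B_i\|,\|C_i\|\le d^{\,O_\varepsilon(1)},
 \label{eq:params}
\end{equation}
and also $R\le(Kd)^{\tau+\varepsilon}$. By Lemma~\ref{lma:sketch}, the variance
of $Z$ is at most $4+3K$.

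\textbf{Concentration.} Put $U=\rho(a)$, $V=\rho(b)$ and $W=\rho(c)^*$, using
the same Gaussian vectors for all triples. Let $F(a,b,c)$ be the average of
$\re Z$ over $t$ independent draws of these vectors. Its mean is
\[
 f(a,b,c)=\re\chi(abc^{-1})/d,
\]
and its variance is at most $(4+3K)/t$. A polynomial $P$ of degree at most $6$
in independent Gaussians satisfies $\|P\|_{L^q}\le(q-1)^3\|P\|_{L^2}$ for
$q\ge2$ \citep[Chapter~5]{janson1997}. With $q=5\log n$, Markov's inequality
gives
\[
 \Pr\Big[|F-f|>e\,q^3\sqrt{(4+3K)/t}\,\Big]\le n^{-5}
\]
for each triple. Hence for some $t=O_\varepsilon(\gamma^{-2}\log^6n)$, with
probability at least $1-n^{-2}$ we have $|F-f|\le\gamma/16$ on all of $G^3$.

The first bracket in \eqref{eq:sketch} has second moment $d\|A_i\|^2$, and
similarly for the other two. There are $3Rtn$ bracket values in total, and
$d\le n$. By Markov's inequality, with probability at least $1/2$ all of them
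have modulus at most some $H=(n/\gamma)^{O_\varepsilon(1)}$. Fix an outcome in
both events. Separating real and imaginary parts gives
\[
 F(a,b,c)=\sum_{j=1}^Ju_j(a)\,v_j(b)\,w_j(c),\qquad J\le4Rt,
\]
with real functions $u_j,v_j,w_j$ bounded by $H$.

\textbf{Binary weights.} Round each $u_j(a)$ to a number of the form
$-H+2H\sum_{s=1}^B2^{-s}x_{js}(a)$, with bits $x_{js}(a)\in\{0,1\}$. Do the
same for $v_j(b)$. The rounded values lie in $[-H,H]$ and have error at most
$2H2^{-B}$. So $F$ changes by at most $4JH^32^{-B}$, which is at most
$\gamma/16$ for some $B=O_\varepsilon(\log(n/\gamma))$.

Treat the constant term as a multiple of a bit that is identically one, and
expand the products. By \eqref{eq:and}, the result is the logit function $L$ of
a binary network. It satisfies $|L-f|\le\gamma/8$ everywhere, and its width is
at most
\[
 J(B+1)^2\le C_\varepsilon\,d^{\,\tau+\varepsilon}\gamma^{-2}\log^8(n/\gamma).
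\]

\textbf{Correctness.} We have $f=1$ when $c=ab$, and $f\le1-\gamma$ otherwise.
The network is therefore exact. Since $\rho$ is irreducible and nontrivial,
$\E\chi=0$ and $\E|\chi|^2=1$. It follows that $\mu\ge1-\gamma/4\ge3/4$ and
$\sigma\le\|L\|\le1/d+\gamma/8\le5/8$. Thus $\SNR\ge1$.

\textbf{Rank.} For the second network, take $k=\lceil d^{1/3}\rceil$ and
$T=k^{-3}M_k$, with its defining decomposition of length $R=k^3$. Then
\eqref{eq:params} holds with $K=8$, so the argument above applies with absolute
constants. In each draw, each of the three brackets in \eqref{eq:sketch} is one
of only $k^2$ functions on $G$. Consequently there are at most $2k^2tB+1$
distinct vectors $W_a\ti$, and the same holds for $W_b\ti$. The output vectors
span a space of dimension at most $2k^2t$. All three ranks are
$O(d^{2/3}\gamma^{-2}\log^7(n/\gamma))$.\qed

\subsection{The SNR Bound (Theorem~\ref{thm:lower})}

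\textbf{Centering.} We may assume that $\mu\ne0$. Let
\[
 \tilde L=L^\circ-\E_aL^\circ-\E_bL^\circ+\E_{a,b}L^\circ.
\]
This is an orthogonal projection of $L^\circ$, so $\|\tilde L\|\le\sigma$. Each
of the three correction terms has mean zero in $c$ and depends on at most one
of $a,b$. The pairs $(a,ab)$ and $(b,ab)$ are uniform on $G^2$, so these terms
average to zero at $c=ab$. Hence $\E_{a,b}\tilde L(a,b,ab)=\mu$.

Let $x_i,y_i,z_i$ be $W_a\ti,W_b\ti,W_\out\ti$ with their means subtracted.
Since $x_i$ and $y_i$ each take at most two values, the activation of neuron
$i$ is a linear combination of $1$, $x_i(a)$, $y_i(b)$ and $x_i(a)y_i(b)$.
Centering removes the first three. So there are scalars $\alpha_i$ with
\[
 \tilde L(a,b,c)=\sum_{i=1}^N\alpha_i\,x_i(a)\,y_i(b)\,z_i(c).
\]

\textbf{Fourier transform.} Define two linear maps from complex functions on
$G$ to block-diagonal matrices,
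\[
 \mathcal A(x)=\bigoplus_{\rho\ne1}\sqrt{d_\rho}\;\E_g\,x(g)\rho(g),
 \qquad
 \mathcal C(z)=\bigoplus_{\rho\ne1}\E_g\,z(g)\rho(g)^*.
\]
By Parseval's identity, their operator norms are at most $1$ and $D^{-1/2}$.
Put
\[
 T=(\mathcal A\otimes\mathcal A\otimes\mathcal C)\tilde L
 =\sum_{i=1}^N\alpha_i\,\mathcal A(x_i)\otimes\mathcal A(y_i)\otimes\mathcal C(z_i).
\]
Then $\|T\|\le\sigma/\sqrt D$, while \eqref{eq:fourier} gives $\cyc(T)=\mu$.
Thus $\Gamma(T)\ge D\cdot\SNR^2$. The tensor $T$ has rank at most $N$, and its
factors span spaces of dimensions at most $r_a,r_b,r_\out$. Both general bounds
now follow from Lemma~\ref{lma:gain}.

\textbf{Abelian groups.} Here $D=1$ and all factors are diagonal, so $T$ is an
array $(T_{jkl})$ with $\cyc(T)=\sum_jT_{jjj}$. The matrix $(T_{jkk})_{j,k}$
has rank at most $N$ and norm at most $\|T\|$. Its trace therefore has modulus
at most $\sqrt N\|T\|$, which gives $\SNR^2\le\Gamma(T)\le N$.\qed

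\subsection{Groups of Lie Type (Corollary~\ref{cor:lie})}

We use two published facts about a finite simple group of Lie type, of Lie rank
$r$ over $\mathbb F_q$. First, there is an absolute $\gamma_0>0$ such that
$|\chi(g)|\le(1-\gamma_0)\chi(1)$ for every nontrivial irreducible character
$\chi$ and every $g\ne1$ \citep{gluck1995}. Second, $D\ge q^{c_0r}$ for an
absolute $c_0>0$ \citep{landazuri1974}. Since $n\le q^{O(r^2)}$, the second fact
gives $\log n=O(\log^2D)$.

Apply Theorems~\ref{thm:vote} and~\ref{thm:upper} with $d=D$ and
$\gamma=\gamma_0$. This proves part 1 and, as $\varepsilon$ is arbitrary, the
upper bounds in parts 2 and 3. When $\SNR\ge1$, Theorem~\ref{thm:lower} gives
$N\ge D^\tau$ and $\max(r_a,r_b,r_\out)\ge D^{2/3}$.\qed

\subsection{Exact Networks with Arbitrary SNR (Theorem~\ref{thm:free})}

\textbf{Normalization.} Put $r=N+1$. We may assume that $r<n$, since $D\le n$.
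Let
\[
 x(a)=\big(1,W_a^{(1)}[a],\dots,W_a^{(N)}[a]\big)\in\R^r,
\]
and define $y(b)$ in the same way. Each activation is affine in each of its two
input weights, so $L(a,b,c)=x(a)^\top Q_c\,y(b)$ for some matrices $Q_c$.
Exactness consists of finitely many strict inequalities. After a small
perturbation, we may therefore assume that any $r$ of the vectors $x(a)$ are
linearly independent, and likewise for the $y(b)$.

For such a family, the theorem of \citet{forster2002} gives an invertible
matrix $S$ such that the unit vectors $Sx(a)/\|Sx(a)\|$ have average outer
product $I/r$. Invertible maps can be absorbed into the $Q_c$, and multiplying
any $x(a)$ or $y(b)$ by a positive scalar preserves exactness. So we may assume
\[
 \|x(a)\|=\|y(b)\|=1,\qquad \E\,xx^\top=\E\,yy^\top=I/r.
\]

\textbf{Two similar classes.} For $j=1,2$, let
\[
 \Delta_j(c)=\E_{ab=c}\big[x(a)^{\otimes j}\otimes y(b)^{\otimes j}\big]
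 -\E x^{\otimes j}\otimes\E y^{\otimes j}.
\]
Summing \eqref{eq:mixing} over coordinates gives
$\E_c\|\Delta_j(c)\|^2\le1/D$. By Markov's inequality, more than half of all
$c$ satisfy $\|\Delta_1(c)\|^2+\|\Delta_2(c)\|^2\le4/D$. Choose two distinct
such classes $c,c'$. Exactness implies $Q_c\ne Q_{c'}$, so we can put
\[
 Q=\frac{Q_c-Q_{c'}}{\|Q_c-Q_{c'}\|},\qquad \ell(a,b)=x(a)^\top Q\,y(b).
\]
Then $|\ell|\le1$ and $\E_{a,b}\,\ell^2=r^{-2}$. Since
$\|Q\|=\|Q\otimes Q\|=1$, the averages of $\ell$ and $\ell^2$ over either class
are within $2/\sqrt D$ of their averages over $G^2$.

\textbf{Separation.} By exactness, $\ell>0$ when $ab=c$ and $\ell<0$ when
$ab=c'$. Using $|\ell|\ge\ell^2$, we obtain
\[
 \frac4{\sqrt D}\ \ge\ \E_{ab=c}\,\ell-\E_{ab=c'}\,\ell
 \ \ge\ \E_{ab=c}\,\ell^2+\E_{ab=c'}\,\ell^2
 \ \ge\ \frac2{r^2}-\frac4{\sqrt D}.
\]
Hence $r^2\ge\sqrt D/4$, which is the claim.\qed

\end{document}
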